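# ERROR AMPLIFICATION IN NOISY MULTI-STAGE PROCESSES UNDER STOPPING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-stage Bayesian optimisation plans with one surrogate per stage, and its analyses pay for surrogate error at every stage. We determine how much of this accumulation is real when the states are $d$-dimensional, the stage maps are bounded by $B$, the process noise is Gaussian with standard deviation $\sigma$, and the reward is terminal. If the policy never violates a stopping constraint, the largest factor by which a process of any length amplifies stage-wise errors is $\exp(\Theta((B/\sigma)^{2d/(d+2)}))$. This is far below the memory length $\exp(\Theta(B^2/\sigma^2))$ that governs classical perturbation bounds. If runs can be aborted, the factor is unbounded in the number of stages $H$, but it is asymptotic to $e^{-1}\sqrt{2\log H}$, with a leading constant independent of the noise level and the dimension. As an application, when the constraints are known and leave no dead ends, $\exp(\Theta((B/\sigma)^{2d/(d+2)}))$ tests per stage are sufficient, and in the worst case necessary, to optimise a process of arbitrary length to a fixed small accuracy.

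## 1 Introduction

Multi-stage Bayesian optimisation (MSBO) fits a model to each step of a sequential process and chooses decisions by propagating predictions through the chain (Kusakawa et al., 2022). Anonymous (2027) study MSBO with Gaussian process noise and *stopping constraints*, whose violation ends a run without reward. Their analysis converts the error of each stage model into a total-variation distance and adds these distances. An error of $\delta$ per stage is thus charged about $H\delta/\sigma$ in value. Pinsker's inequality improves this to $\sqrt H\delta/\sigma$, which is attained by a process that sums its disturbances.

Summing disturbances requires room, however. The kernel assumption of MSBO confines every stage map to a bounded box, and the noise blurs whatever is recorded there. A stopping constraint has the opposite effect, since an abort is remembered for ever. We therefore ask: **by how much can a noisy process amplify its stage-wise model errors if it may have as many stages as it likes?**

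A natural guess is that errors accumulate for as long as the process remembers its past, which can be $\exp(\Theta(B^2/\sigma^2))$ stages. We show that accumulation ends much earlier, and that only aborts can sustain it. Appendix B discusses the closest earlier work, which concerns finite-state machines that detect the bias of a coin.

**Contributions** Write $R=B/\sigma$.

- For policies that never abort, we show that the worst amplification over all horizons is $\exp(\Theta(R^{2d/(d+2)}))$, with no logarithmic gap in the exponent (Theorem 1). For a scalar state this is $\exp(\Theta(R^{2/3}))$.
- We show that arbitrary stopping constraints add $O(\sqrt{\log H})$ to this bound, and we find the exact leading term as $H\to\infty$ (Theorem 2).
- We show that the same exponent $2d/(d+2)$ governs the number of tests per stage needed to find a good policy (Theorem 3).

## 2 Problem Setting, Regularity and Feasibility Assumptions

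### 2.1 Problem Setting

We use the model of Anonymous (2027). From a fixed $s_0\in\mathbb R^d$, a policy $\pi$ generates

$$s_{h+1}=f_h(s_h,a_h)+\epsilon_h,\qquad a_h=\pi_h(s_h),\qquad h=0,\dots,H-1,$$

with independent noises $\epsilon_h\sim\mathcal N(0,\sigma^2\mathbf I_d)$. The survival indicators are $I_0=1$ and $I_{h+1}=I_h\mathbb 1\{g_{h,j}(s_h,a_h)\ge0\ \forall j\}$. The value is $v(\pi;f)=\mathbb E[I_H\mathcal J(s_H)]$, where $\mathcal J$ takes values in $[0,1]$. Inspections made after a transition are included, since they are action-independent constraints of the next stage or part of $\mathcal J$.

For two families of stage maps, let $\|f-\hat f\|=\max_h\sup_{s,a}|f_h(s,a)-\hat f_h(s,a)|$, where $|\cdot|$ is the Euclidean norm.

### 2.2 Regularity and Feasibility Assumptions

**Regularity Assumptions** All functions are measurable, and stage maps take values in $[-B,B]^d$. The latter holds whenever each coordinate has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a normalised kernel. Throughout,

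$$R=B/\sigma\ge2,\qquad \omega=R^{2d/(d+2)}.$$

The positive constants $c,C$ depend only on $d$ and may change between occurrences.

**Feasibility Assumptions** A policy is *abort-free* if its action is feasible at every stage and state. A process has *no dead ends* if such a policy exists. This is the margin-free form of Assumption 1 of Anonymous (2027). Since $\mathcal J\ge0$, nothing is then lost by optimising over abort-free policies.

**Definition 1** (Amplification factor). *Let*

$$\Lambda(H,R)=\sup\frac{|v(\pi;f)-v(\pi;\hat f)|}{\|f-\hat f\|/\sigma},$$

*where the supremum is over action sets, constraints, rewards, policies and pairs $f\ne\hat f$. Let $\Lambda_0(H,R)$ be the same supremum restricted to abort-free policies.*

## 3 Methodology

We measure states in units of $\sigma$. The noise is then standard, and stage maps take values in $D=[-R,R]^d$.

### 3.1 From Branching Programs to Multi-Stage Processes

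A *program* of length $n$ consists of finite sets $Y_0,\dots,Y_n$, a start state $y_0\in Y_0$, maps $\tau_i^{\pm}:Y_{i-1}\to Y_i$ and an output function on $Y_n$. It reads bits $x_i\in\{\pm1\}$ and moves to $y_i=\tau_i^{x_i}(y_{i-1})$. Its *width* is $\max_i|Y_i|$.

A process can run a program on its own noise. Take a grid of *sites* with spacing $\ell$ in $[-\varrho,\varrho]^d$, where $\varrho=R/(2\sqrt d)$, and encode each $Y_i$ by distinct sites. An action is a pair $(a,u)$ of a site and a sign, and

$$f^\theta_h(s,(a,u))=a+\delta\,\theta_h\,u\,e_1,\qquad |\theta_h|\le1,\quad 0<\delta\le1. \tag{1}$$

For the normalised linear kernel $\frac12\big(\langle a,a'\rangle/(d\varrho^2)+uu'\big)$, each coordinate has squared RKHS norm at most $R^2/2+2\le R^2$.

The *decoding rule* first plays the site of $y_0$. At stage $i\ge1$ it rounds $s_i$ to the nearest site to recover $y_{i-1}$, takes $x_i$ to be the sign of the first coordinate of the rounding residual, and plays the site of $y_i$. Unused sites are decoded arbitrarily. The reward decodes $s_n$ in the same way, and equals $1$ if the program outputs $+1$ and $0$ if it outputs $-1$. A stopping constraint that rejects every other site makes this rule compulsory and creates no dead ends.

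### 3.2 Multi-Scale Regeneration

For the upper bounds we go in the opposite direction and find finite-state bottlenecks inside an arbitrary process. Define $\bar k$ by $2^{\bar k}\le R^{2/(d+2)}<2^{\bar k+1}$. For $0\le k\le\bar k$, divide $D$ into $w_k=2^{d(\bar k-k)}$ equal cubes of side $\ell_k$. Then

$$2^{-d(k+1)}\omega\le w_k\le2^{-dk}\omega,\qquad \ell_k\le2^{k+2}\sqrt\omega. \tag{2}$$

For $m\in D$, let $\nu_{k,m}$ be uniform on the unit cube concentric with the level-$k$ cell of $m$. Set

$$\eta_k=2^{-k-2}(2\pi)^{-d/2}e^{-d(\ell_k+1)^2/8}\ \ge\ e^{-C4^k\omega},\qquad \eta_{-1}=1-\sum_{k=0}^{\bar k}\eta_k.$$

Comparing densities gives $\eta_k\nu_{k,m}\le2^{-k-2}\mathcal N(m,\mathbf I)$. Hence there is a probability kernel $\nu_{-1,m}$ with

$$\mathcal N(m,\mathbf I)=\sum_{k=-1}^{\bar k}\eta_k\nu_{k,m},\qquad \eta_{-1}\nu_{-1,m}\ge\tfrac12\mathcal N(m,\mathbf I). \tag{3}$$

The weights do not depend on $m$. We may therefore draw independent *marks* $\zeta_h$ in advance, with $\mathbb P(\zeta_h=k)=\eta_k$, and use component $\zeta_h$ at stage $h$. A stage with mark $k\ge0$ passes on only one of $w_k$ messages.

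### 3.3 Overall Algorithm

Suppose that the constraints and the reward are known and that stages can be tested separately, in the spirit of partial evaluations (Buathong et al., 2023). A *test* of stage $h$ selects a feasible input $z$ and returns $f_h(z)$ plus fresh process noise.

The procedure `Test-and-Plan` tests each of the last $H'$ stages $n$ times. It uses Gaussian process regression with regulariser $1$, and always selects a feasible input whose posterior variance is at least half the supremum over feasible inputs. Its surrogate $\hat f$ is the posterior mean, clipped to $D$, at tested stages and zero at the others. It returns a policy that is $\varepsilon/4$-optimal for $\hat f$.

Without dead ends it considers only abort-free policies and takes $H'=\min\{H,\lceil\eta_{\bar k}^{-1}\log(8/\varepsilon)\rceil\}$. Otherwise it takes $H'=H$.

## 4 Theoretical Analysis

Complete proofs are in Appendix D.

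### 4.1 Amplification without Aborts

**Theorem 1** (Saturation). *For all $H\ge1$ and $R\ge2$,*

$$c\exp\big(c\min\{\log H,\omega\}\big)\le\Lambda_0(H,R)\le\min\big\{\tfrac12\sqrt H,\ e^{C\omega}\big\}.$$

*In particular, $\sup_H\Lambda_0(H,R)=\exp(\Theta(R^{2d/(d+2)}))$ as $R\to\infty$. The lower bound holds for linear stage maps whose only error is one constant offset shared by all stages.*

The exponent comes from balancing two costs. The process forgets its position within a cell of side $\ell$ once every $e^{C\ell^2}$ stages, and errors may add up freely in between. Across these bottlenecks it is a machine with $(R/\ell)^d$ states, and each state can multiply the error by a constant. The resulting factor $\exp(C\ell^2+C(R/\ell)^d)$ is smallest when $\ell^2$ is of order $\omega$. The claim about a constant per state holds only over about $e^{C\ell^2}$ stages. Longer stretches are handled by the coarser levels of Section 3.2, whose costs form a convergent series.

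### 4.2 Amplification with Aborts

**Theorem 2** (Effect of stopping constraints). *For all $H\ge1$ and $R\ge2$,*

$$\Lambda(H,R)\le e^{C\omega}+2\sqrt{2\log H}.$$

*For fixed $R$ and $d$, as $H\to\infty$,*

$$\Lambda(H,R)=e^{-1}\sqrt{2\log H}+O\big((\log H)^{1/4}\big).$$

The proof lets the process continue after a violation and charges each lost reward to the last violation. This turns the stopped process into a sum of unstopped problems with small means. The asymptotic worst case is simple: every stage has a dead end about $\sqrt{2\log H}$ standard deviations away, and a fraction $1/e$ of the runs survives.

**Comparison with Existing Bounds.** Summing total-variation distances, as Anonymous (2027, Lemmas 7 and 9) do, gives $\Lambda\le H/\sqrt{2\pi}$. Pinsker's inequality gives $\Lambda\le\sqrt H/2$. Contraction arguments of the kind in Mitrophanov (2005) give $\Lambda_0\le e^{CR^2}$. Theorem 1 lowers the exponent $2$ to its optimal value in every dimension. Theorem 2 covers aborts, where the absorbing state removes that uniform contraction.

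### 4.3 Number of Tests per Stage

Let $v^\star=\sup_\pi v(\pi;f)$, and let $\gamma_n$ be the maximal information gain with regulariser $1$.

**Theorem 3** (Tests per stage). *Suppose that the constraints and the reward are known, and that each coordinate of each $f_h$ has norm at most $B$ in the RKHS of a known normalised kernel.*

*(a) Let $\gamma_n\le\gamma n^\alpha$ with $0\le\alpha<1/2$, and let $\varepsilon\in(0,1/2]$. There is $C'=C'(d,\gamma,\alpha)$ such that `Test-and-Plan` achieves $v^\star-\mathbb E\,v(\hat\pi;f)\le\varepsilon$ with $n=\lceil e^{C'\omega}\varepsilon^{-C'}\rceil$ if there are no dead ends. In general, $n=\lceil e^{C'\omega}(\log(3H)/\varepsilon)^{C'}\rceil$ suffices.*

*(b) For $R\ge C$, there are a horizon and a family of processes without dead ends, with a linear kernel of rank $d+1$, on which every learner using at most $e^{c\omega}$ tests per stage has worst-case expected loss at least $1/40$.*

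In part (b), each stage has a single unknown sign. The cost is due entirely to amplification.

## 5 Conclusion

Bounded stage maps and Gaussian noise cap the accumulation of model error at $\exp(\Theta((B/\sigma)^{2d/(d+2)}))$. Unbounded growth with the horizon requires aborts, and its rate is $e^{-1}\sqrt{2\log H}$.

**Limitations and Future Work.** The constants in the exponent of Theorem 1 are not matched. The lower bounds use a discontinuous feedback rule, which in Theorem 3 is enforced by discontinuous constraints. Whether smooth closed-loop dynamics attain the same exponent remains open. Theorem 3 concerns stage-wise tests with known constraints, and does not bound cumulative regret over complete runs. All results are worst-case statements, and we report no experiments.

## REFERENCES

Y. Abbasi-Yadkori. *Online learning for linearly parametrized control problems*. PhD thesis, University of Alberta, 2012.

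Anonymous. Multi-stage Bayesian optimisation under unknown stopping constraints. Under review at ICLR, 2027.

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *FOCS*, 2021.

J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *FOCS*, 2010.

P. Buathong, J. Wan, R. Astudillo, S. Daulton, M. Balandat, and P. I. Frazier. Bayesian optimization of function networks with partial evaluations. arXiv:2311.02146, 2023.

G. Cohen, A. Ganor, and R. Raz. Two sides of the coin problem. In *RANDOM*, 2014.

R. Durrett. *Probability: Theory and Examples*. 5th edition, Cambridge University Press, 2019.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. In *NeurIPS*, 2020.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

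S. Kusakawa et al. Bayesian optimization for cascade-type multistage processes. *Neural Computation*, 34(12), 2022.

Z. Li and J. Scarlett. Regret bounds for noise-free cascaded kernelized bandits. arXiv:2211.05430, 2022.

W. Maass and E. D. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, 11(3), 1999.

A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*, 42(4), 2005.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43, 1978.

B. Rossman. The average sensitivity of bounded-depth formulas. In *FOCS*, 2015.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

J. Steinberger. The distinguishability of product distributions by read-once branching programs. In *CCC*, 2013.

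T. Steinke, S. Vadhan, and A. Wan. Pseudorandomness and Fourier growth bounds for width 3 branching programs. arXiv:1405.7028, 2014.

L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5(3), 1984.

## A Notation

We keep $\sigma=1$ and write $Z\sim\mathcal N(0,\mathbf I_d)$.

| Symbol | Meaning |
|---|---|
| $\Delta=2R\sqrt d$ | diameter of $D$ |
| $\eta=\eta_{\bar k}\ge e^{-CR^2}$ | probability of a complete regeneration |
| $m_h(s)=f_h(s,\pi_h(s))$ | closed-loop stage map |
| $\iota_h(s)$ | indicator that $\pi_h(s)$ is feasible at $s$ |
| $G\phi(m)=\mathbb E\,\phi(m+Z)$ | Gaussian smoothing |
| $\operatorname{osc}$, $\operatorname{osc}_D$ | supremum minus infimum, over $\mathbb R^d$ or $D$ |
| $\psi(x)=x\sqrt{2\log(1/x)}$ | concave on $[0,1]$, with $\psi(0)=0$ and $\psi\le1$ |
| $\mathcal L(w,n)=2(4+w^{-1}\log_2n)^{2w}$ | finite-state bound |
| $\Phi$ | standard normal distribution function |

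## B Related Work

**Error Propagation.** The simulation lemma (Kearns & Singh, 2002) adds transition errors over stages. Kakade et al. (2020) give a refined version for Gaussian noise, still with polynomial dependence on the horizon. Analyses of noise-free cascades propagate errors through products of Lipschitz constants (Kusakawa et al., 2022; Li & Scarlett, 2022). Bounded systems with Gaussian noise forget their past (Maass & Sontag, 1999), and forgetting yields perturbation bounds of the order of the mixing time (Mitrophanov, 2005).

**The Coin Problem.** The closest results concern programs that detect a biased coin. Following Brody & Verbin (2010), Steinberger (2013) showed that width $w$ and length $n$ allow amplification by at most $O(\log n)^{w-2}$. Cohen et al. (2014) treat adaptive biases, and Steinke et al. (2014) give the corresponding Fourier bound. Braverman et al. (2021) determine which polynomially small biases can be detected with logarithmic width.

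Our finite-state tools come from this literature. Lemma 1 uses the monotone rearrangement, collisions and restrictions of Brody & Verbin and Steinberger. We add a potential function because we need $C^w$, rather than $w^w$, when $\log n$ is of order $w$. The resulting bound resembles that of Rossman (2015) for formulas. Lemma 5 is a recursive amplifier in the tradition of Valiant (1984) and Braverman et al. (2021). Eq. 3 is a multi-level form of the splitting of Nummelin (1978).

To our knowledge, the multi-scale argument for Gaussian processes in a bounded box, the exponent $2d/(d+2)$ and the asymptotics under stopping constraints are new.

## C Preliminaries

**Gaussian Smoothing.** For bounded $\phi$ and any constant $b$, we have $\nabla G\phi(m)=\mathbb E[Z(\phi(m+Z)-b)]$. Also, $\nu_{\bar k,m}$ does not depend on $m\in D$. These facts give

$$|\nabla G\phi|\le\operatorname{osc}\phi,\qquad \operatorname{osc}_DG\phi\le(1-\eta)\operatorname{osc}\phi. \tag{4}$$

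Let $0\le\phi\le1$ and $q=G\phi(m)>0$. For a unit vector $e$ and $t>0$, Jensen's inequality under the density $\phi(m+Z)/q$ gives $\exp(t\langle e,\nabla G\phi(m)\rangle/q)\le e^{t^2/2}/q$. Optimising over $t$ yields the standard level-one inequality

$$|\nabla G\phi|\le\psi(G\phi). \tag{5}$$

Thus $\sqrt{2\log(1/G\phi)}$ is $1$-Lipschitz. If $G\phi\le p=e^{-u^2/2}$ at some point of $D$, with $u\ge0$, then

$$\sup_DG\phi\le pe^{u\Delta}\le e^{\Delta^2}\sqrt p. \tag{6}$$

Indeed, for $u\ge\Delta$ the supremum is at most $e^{-(u-\Delta)^2/2}$, and for $u<\Delta$ we have $pe^{u\Delta}\ge1$. The second inequality uses $u\Delta\le u^2/4+\Delta^2$.

**Derivative of the Value.** Let $s_{h+1}=m_h(s_h)+\epsilon_h$ continue after a violation, which does not affect the value. Define

$$V_H=\mathcal J,\qquad W_h=GV_{h+1},\qquad V_h=\iota_h\cdot(W_h\circ m_h).$$

Move the stage maps along the segment from $f$ to $\hat f$, which stays in $D$, and denote derivatives along it by a dot. Backward induction and dominated convergence give

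$$\dot V_h=\iota_h\big(\langle\nabla W_h\circ m_h,\dot m_h\rangle+(G\dot V_{h+1})\circ m_h\big).$$

Unrolling this identity shows that $|\dot v|\le\|f-\hat f\|\,S$, where

$$S=\sum_{h=0}^{H-1}\mathbb E\big[I_{h+1}\,|\nabla W_h(m_h(s_h))|\big]. \tag{7}$$

It therefore suffices to bound $S$ for every process. For the unstopped chain and a reward $\phi$ at time $n$, write

$$U_h(s)=\mathbb E[\phi(s_n)\mid s_h=s],\qquad S_n(\phi)=\sum_{h=0}^{n-1}\mathbb E\,|\nabla GU_{h+1}(m_h(s_h))|.$$

For a fixed chain, $S_n$ is a seminorm. For an abort-free policy, $S=S_H(\mathcal J)$.

## D Proofs

### D.1 Proof of the Saturation Upper Bound

**Lemma 1.** *A program of length $n\ge1$ and width at most $w$, with output $F:Y_n\to[0,1]$ and independent fair input bits, satisfies*

$$\mathrm{Inf}:=\sum_{i=1}^n\mathbb E[x_iF(y_n)]\le\tfrac12\mathcal L(w,n).$$

*Proof.* Fix an integer $t\ge3$, and put $A=2^{t-1}$ and $\Psi=\sum_{i=1}^{n-1}A^{|Y_i|}$. We show by induction on $r\ge0$ that every program satisfies

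$$\mathrm{Inf}\le\tfrac12t^r\big(1+(2/A)^r\Psi\big). \tag{8}$$

For $r=0$, each summand of $\mathrm{Inf}$ is at most $1/2$, and $n\le1+\Psi$.

For the inductive step, let $F_i(y)$ be the expected output when starting from $y\in Y_i$. Order $Y_i$ totally so that $F_i$ is non-decreasing. The $i$-th summand of $\mathrm{Inf}$ equals

$$\tfrac12\mathbb E\big[F_i(\tau_i^+(y_{i-1}))-F_i(\tau_i^-(y_{i-1}))\big].$$

Exchanging $\tau_i^+(y)$ and $\tau_i^-(y)$ changes no transition probability. We may thus arrange $\tau_i^+\ge\tau_i^-$ pointwise without decreasing $\mathrm{Inf}$. If both maps are now bijections, summing ranks shows that they are equal. Delete each such layer by identifying $Y_{i-1}$ with $Y_i$, which preserves $\mathrm{Inf}$ and does not increase $\Psi$. In every remaining layer, the randomly selected map is a bijection with probability at most $1/2$.

Keep the bits in one residue class modulo $t$ and fix the others at random. Between kept layers $i$ and $i+t$, the $t-1$ fixed maps compose to a map $Y_i\to Y_{i+t-1}$. Use its image as the corresponding interior state set of the restricted program.

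Let $b$ be the largest size among $Y_i,\dots,Y_{i+t-1}$. The image can have size $b$ only if all $t-1$ maps are bijections, which has probability at most $1/A$. Hence $\mathbb E A^{|\mathrm{image}|}\le2A^{b-1}$. These groups of interior sets are disjoint, so the restricted program has expected potential at most $(2/A)\Psi$. Finally, $\mathrm{Inf}$ is the sum over the $t$ residue classes of the expected $\mathrm{Inf}$ of the restricted programs. This proves Eq. 8.

Take $r=2w$ and $t=3+\lceil w^{-1}\log_2n\rceil$. Then $(2/A)^r\Psi\le n2^{-(t-3)w}\le1$, so $\mathrm{Inf}\le t^{2w}$. □

For a martingale $M_0,\dots,M_n$, call $\mathcal V(M)=\sum_i\mathbb E|M_i-M_{i-1}|$ its *variation*.

**Lemma 2.** *If a martingale lies in $[0,1]$ and takes at most $w$ values at each time, then $\mathcal V(M)\le\mathcal L(w,n)$.*

*Proof.* For each $i$ and each value $y$ of $M_{i-1}$, draw two independent samples from the law of $M_i$ given $M_{i-1}=y$. Let $\tau_i^+(y)$ be the larger and $\tau_i^-(y)$ the smaller. Run this random program on fair bits, starting from an independent copy of $M_0$.

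The states form a Markov martingale, and $(y_{i-1},y_i)$ has the law of $(M_{i-1},M_i)$. By Jensen's inequality,

$$\mathbb E[x_iy_n]=\mathbb E[x_iy_i]=\tfrac12\mathbb E|\tau_i^+(y_{i-1})-\tau_i^-(y_{i-1})|\ge\tfrac12\mathbb E|M_i-M_{i-1}|.$$

Sum over $i$ and apply Lemma 1 conditionally on the maps and the start state. □

The next lemma bounds the variation in terms of the net displacement. This is what allows different scales to be composed.

**Lemma 3.** *Let $M$ be as in Lemma 2, with $M_0$ constant. For every integer $q\ge1$,*

$$\mathcal V(M)\le\mathcal L(w+4,n)\big(4q\,\mathbb E|M_n-M_0|+2^{1-q}\big).$$

*Proof.* Subtract $M_0$, so that $M_0=0$ and $|M_i|\le1$. By Skorokhod's embedding for square-integrable martingales (Durrett, 2019, Chapter 8), we may take $M_i=\beta(T_i)$. Here $\beta$ is a Brownian motion and $0=T_0\le\dots\le T_n$ are integrable stopping times. The martingale $\beta(t\wedge T_n)$ is closed by $M_n$, so it is bounded by $1$ in absolute value.

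Put $\rho_0=T_n$, $\rho_{q+1}=0$ and $\rho_j=T_n\wedge\inf\{t:|\beta(t)|=2^{-j}\}$ for $1\le j\le q$. For $0\le j\le q$, define

$$M_i^{(j)}=\beta\big(\rho_{j+1}\vee(T_i\wedge\rho_j)\big).$$

By optional stopping, each $M^{(j)}$ is a martingale. Their increments sum to those of $M$. Moreover, $|M_i^{(j)}|\le2^{-j}$, and $M_i^{(j)}$ equals $M_i$, $\pm2^{-j}$ or $\pm2^{-j-1}$. Lemma 2 gives $\mathcal V(M^{(q)})\le2^{1-q}\mathcal L(w+4,n)$.

For $j<q$, the martingale $M^{(j)}$ is constant in time outside the event $\{\rho_{j+1}<T_n\}$. This event is known at its initial time, and has probability at most $2^{j+1}\mathbb E|M_n|$ by Doob's inequality. Applying Lemma 2 conditionally on it gives $\mathcal V(M^{(j)})\le4\mathcal L(w+4,n)\mathbb E|M_n|$. Sum over $j$. □

**Lemma 4.** *Let $0\le\phi\le1$, $p=\mathbb E\phi(s_n)$ and $p_\ast=e^{-32\Delta^2}$. Then $S_n(\phi)\le e^{C\omega}(p+p_\ast)$.*

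*Proof.* We may take $n\ge1$. Since $\phi=\int_0^1\mathbb 1\{\phi>t\}\,dt$, we may also assume that $\phi$ is an indicator.

**(I) Reduction to a martingale.** Let $N=\lceil\eta^{-1}\log(1/(\eta p_\ast))\rceil\le e^{CR^2}$ and $h_0=\max\{0,n-N\}$. By Eq. 4, the stages $h<h_0$ contribute at most $(1-\eta)^N/\eta\le p_\ast$ to $S_n(\phi)$.

Generate the chain with the marks $\zeta$ of Section 3.2, and put

$$M_h=\mathbb E[\phi(s_n)\mid\zeta,s_0,\dots,s_h].$$

Given $\zeta$, this is a martingale. If $\zeta_h\ge k\ge0$, then $M_h$ depends on the trajectory only through the level-$\zeta_h$ cell of $m_h(s_h)$, so it takes at most $w_k$ values.

Write $b_h(m)=\int U_{h+1}\,d\nu_{-1,m}$. Choose $t\le CR$ with $\mathbb E[|Z|\mathbb 1\{|Z|>t\}]\le p_\ast/N$. The gradient formula and Eq. 3 give

$$|\nabla GU_{h+1}(m)|\le2t\,\eta_{-1}\int|U_{h+1}-b_h(m)|\,d\nu_{-1,m}+p_\ast/N.$$

The later marks are independent of $(s_h,\zeta_h,s_{h+1})$. Hence, on $\{\zeta_h=-1\}$,

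$$\mathbb E[M_{h+1}-M_h\mid s_h,\zeta_h,s_{h+1}]=U_{h+1}(s_{h+1})-b_h(m_h(s_h)).$$

Jensen's inequality now yields

$$S_n(\phi)\le2p_\ast+CR\sum_{h=h_0}^{n-1}\mathbb E|M_{h+1}-M_h|. \tag{9}$$

**(II) Spacing of the marks.** Define

$$\mathcal T_k=\{h_0,n\}\cup\{h_0\le h<n:\zeta_h\ge k\},\qquad -1\le k\le\bar k+1.$$

Thus $\mathcal T_{-1}$ contains all times from $h_0$ to $n$, and $\mathcal T_{\bar k+1}=\{h_0,n\}$. Put $n_{\bar k+1}=N$ and

$$n_k=\big\lceil\eta_k^{-1}\log\big((\bar k+1)N^2/p_\ast\big)\big\rceil,\qquad0\le k\le\bar k.$$

Since $R^2\le4^{\bar k+1}\omega$ and $\log R\le C\omega$, we have $\log n_k\le C4^k\omega$ for $0\le k\le\bar k+1$.

Call $\zeta$ *good* if consecutive points of $\mathcal T_k$ are at most $n_k$ apart for every $k\ge0$. For $k\le\bar k$, a given block of $n_k$ stages lacks the mark $k$ with probability at most $e^{-\eta_kn_k}$. By a union bound, $\zeta$ is bad with probability at most $p_\ast/N$. Bad marks therefore contribute at most $p_\ast$ to the sum in Eq. 9.

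**(III) Composition of the scales.** Fix a good $\zeta$, and let $A_k$ be the conditional variation of $M$ sampled along $\mathcal T_k$. If $a\le h<b$, then $\mathbb E[|M_{h+1}-M_h|\mid\zeta]\le2\mathbb E[|M_b-M_a|\mid\zeta]$. Together with $M\ge0$, this gives

$$A_{-1}\le2n_0A_0,\qquad A_{\bar k+1}\le2\,\mathbb E[\phi(s_n)\mid\zeta]. \tag{10}$$

Let $0\le k\le\bar k$, and let $a<b$ be consecutive in $\mathcal T_{k+1}$. Given $s_a$, the martingale along $\mathcal T_k\cap[a,b]$ starts at a constant and has at most $n_{k+1}$ steps. It takes at most $w_k+1$ values at each time, including time $n$, where $M_n\in\{0,1\}$.

Apply Lemma 3 with $q=\lceil\log_2(2N/p_\ast)\rceil\le CR^2$, and sum over the at most $N$ intervals. With $\mathcal L_k=\mathcal L(w_k+5,n_{k+1})$, we obtain $A_k\le\mathcal L_k(4qA_{k+1}+p_\ast)$. Therefore

$$A_k+p_\ast\le4q\mathcal L_k\,(A_{k+1}+p_\ast). \tag{11}$$

By Eq. 2, $(\log_2n_{k+1})/w_k\le C2^{(d+2)k}$. Since $w_k+5\le6w_k$,

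$$\sum_{k=0}^{\bar k}\log\mathcal L_k\le C\omega\sum_{k\ge0}(k+1)2^{-dk}\le C\omega.$$

Also $(\bar k+1)\log(4q)\le C\log^2R\le C\omega$ and $\log n_0\le C\omega$. Eqs. 10 and 11 give $A_{-1}\le e^{C\omega}(\mathbb E[\phi(s_n)\mid\zeta]+p_\ast)$. Average over good marks and substitute into Eq. 9. □

*Proof of the upper bound in Theorem 1.* Lemma 4 and Eq. 7 give $\Lambda_0\le e^{C\omega}$. The Kullback–Leibler divergence between the two trajectory laws is at most $H\|f-\hat f\|^2/2$. Pinsker's inequality then gives $\Lambda_0\le\sqrt H/2$. □

### D.2 Proof of the Saturation Lower Bound

**Lemma 5.** *Let $K=257$. For each $L\ge0$, there is a program $P_L$ with outputs $\pm1$, length $K^{3L}$ and width at most $2+(2K+1)L$, such that:*

1. *On independent bits of mean $b\ge0$, the output has mean at least $\min\{(K/8)^Lb,1/16\}$. The mean is zero if $b=0$.*
2. *If each bit has conditional mean in $[-b,b]$ given the past, the output has mean in $[-(2K)^Lb,(2K)^Lb]$.*

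*Proof.* The program $P_0$ returns its only bit. The program $P_L$ runs a walk from $0$ for $K^2$ rounds, absorbed at $\pm K$, whose steps are the outputs of fresh runs of $P_{L-1}$. It returns the sign of the final position $X$, which is odd and hence non-zero.

Each round consists of $K$ time slots of length $K^{3(L-1)}$. Every unabsorbed position of the current parity is assigned its own slot, and there are at most $K$ such positions. During a slot, the program runs $P_{L-1}$ if the walk is at the assigned position, and otherwise holds its position. A step changes the parity, so an unabsorbed walk moves exactly once per round. The position need not be stored while $P_{L-1}$ runs, because the slot determines it. The width therefore grows by at most $2K+1$ per level.

For claim 1, suppose that the steps are independent with mean $\mu\ge0$. Reflecting paths shows that $\mathbb P(X=x)\ge\mathbb P(X=-x)$ for $x>0$, with equality if $\mu=0$. Hence $\mathbb E\operatorname{sign}X\ge\mathbb EX/K$. By monotone coupling, $\mathbb EX$ is non-decreasing in $\mu$.

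For $\mu\le1/(2K)$, the drift over $K^2$ rounds is at most $K/2$. Kolmogorov's inequality bounds the probability of absorption by round $t\le K^2$ by $4t/K^2$. The expected number of steps is therefore at least $\sum_{t\ge0}(1-4t/K^2)^+\ge K^2/8$. Wald's identity and monotonicity give

$$\mathbb E\operatorname{sign}X\ge\min\{K\mu/8,\,1/16\}\qquad\text{for all }\mu\ge0.$$

Induction on $L$ proves claim 1.

For claim 2, suppose that every step has conditional mean in $[-\mu,\mu]$, and append fair steps after absorption. By the chain rule, the $K^2$ steps have Kullback–Leibler divergence at most $K^2\mu^2$ from fair steps. Pinsker's inequality gives $|\mathbb E\operatorname{sign}X|\le\sqrt2K\mu$. The hypothesis on the bits is preserved by conditioning on the past, so induction applies to each run of $P_{L-1}$. □

*Proof of the lower bound in Theorem 1.* A half-space reward and constant stage maps show that $\Lambda_0\ge1/\sqrt{2\pi}$. We may therefore assume $R\ge C$.

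Run $P_L$ in the last $K^{3L}$ stages as in Section 3.1, with $\ell=C\sqrt{L+1}$. Choose $C$ so that

$$2dK^{3L}e^{-(\ell/2-1)^2/2}\le10^{-3}.$$

With probability at least $1-10^{-3}$, every noise coordinate in these stages is below $\ell/2-1$ in absolute value. On this event every site is decoded correctly, for any $\theta$ and $u$.

There are at least $(R/(\ell\sqrt d))^d$ sites. This exceeds the width whenever $(L+1)^{1+d/2}\le cR^d$, that is, whenever $L+1\le c\omega$. We can thus take

$$L=\Big\lfloor\min\Big\{\frac{\log H}{3\log K},\ c\omega-1\Big\}\Big\rfloor,\qquad\delta=(8/K)^L. \tag{12}$$

Use $u\equiv1$, and compare $\theta\equiv0$ with $\theta\equiv1$ in Eq. 1. The bits $\operatorname{sign}(s_{h+1,1}-a_{h,1})$ are independent. Their mean is $0$ in the first case and $2\Phi(\delta)-1\in[\delta/2,\delta]$ in the second. By Lemma 5, the two values differ by at least $1/32-2\cdot10^{-3}>1/40$. Hence $\Lambda_0\ge(K/8)^L/40$. □

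### D.3 Proof of the Bounds with Aborts

**Lemma 6.** *There is $\mathcal K\le e^{C\omega}$ with the following property. Let $0\le\phi\le1$ and $p=\mathbb E\phi(s_n)=e^{-u^2/2}$, with $u\ge0$. Then*

$$S_n(\phi)\le p(\mathcal K+2u).$$

*Moreover, the terms $h\le n-2$ of $S_n(\phi)$ sum to at most $p(\mathcal K+2\sqrt{2\Delta u})$.*

*Proof.* If $u\le8\Delta$, then $p\ge p_\ast$, and Lemma 4 gives $S_n(\phi)\le\mathcal Kp$ for a suitable $\mathcal K\le e^{C\omega}$. We now use induction on $n$, the case $n=0$ being trivial.

Since $p=\mathbb E\,G\phi(m_{n-1}(s_{n-1}))$, Eq. 6 applies. The function $\phi'=(G\phi\circ m_{n-1})/(pe^{u\Delta})$ thus lies in $[0,1]$, and $\mathbb E\phi'(s_{n-1})=e^{-u\Delta}$. The terms $h\le n-2$ sum to $pe^{u\Delta}S_{n-1}(\phi')$, so the inductive hypothesis gives the second claim.

The term $h=n-1$ is at most $\psi(p)=pu$, by Eq. 5 and concavity. If $u>8\Delta$, then $2\sqrt{2\Delta u}\le u$, which gives the first claim. □

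If $p=0$ and $n\ge1$, then $\phi=0$ almost everywhere and $S_n(\phi)=0$. Such terms are omitted below.

*Proof of Theorem 2.* **(I) Uniform bound.** Put $c_H=\mathcal J$ and $c_t=(1-\iota_t)\cdot(W_t\circ m_t)$ for $t<H$. These functions lie in $[0,1]$. Since $V_t=W_t\circ m_t-c_t$,

$$V_h(s)=\mathbb E\Big[c_H(s_H)-\sum_{t=h}^{H-1}c_t(s_t)\ \Big|\ s_h=s\Big] \tag{13}$$

on the unstopped chain. Write $p_t=\mathbb Ec_t(s_t)=e^{-u_t^2/2}$. From $V_0\ge0$ we get $\sum_{t<H}p_t\le p_H\le1$.

By concavity, any collection of at most $H$ non-negative numbers $z_t$ with sum $P\le1$ satisfies

$$\sum_t\psi(z_t)\le P\sqrt{2\log(H/P)}\le P\sqrt{2\log H}+1. \tag{14}$$

Insert Eq. 13 into Eq. 7, use the triangle inequality and bound $I_{h+1}$ by $1$. Lemma 6 gives

$$S\le\sum_{t=1}^HS_t(c_t)\le2\mathcal K+2\sum_{t=1}^H\psi(p_t)\le2\mathcal K+4+2\sqrt{2\log H}.$$

**(II) Leading constant.** Fix $R$, and let implied constants depend on $R$ and $d$. Repeat the last step, but keep the survival indicator in the term $h=t-1$ belonging to $c_t$. Since $I_t$ is determined by $s_0,\dots,s_{t-1}$, Eq. 5 and concavity bound this term by $\psi(q_t)$, where $q_t=\mathbb E[I_tc_t(s_t)]$.

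By Lemma 6, the other terms total at most $\sum_tp_t(\mathcal K+2\sqrt{2\Delta u_t})$. The Cauchy–Schwarz inequality gives $\sum_tp_t\sqrt{u_t}\le(2\sum_t\psi(p_t))^{1/2}$. Hence

$$S\le\sum_{t=1}^{H-1}\psi(q_t)+O\big((\log H)^{1/4}\big). \tag{15}$$

Let $b_t=\mathbb P(I_t=1)$, $r_t=b_t-b_{t+1}$ and $o_t=\operatorname{osc}_DW_t$. Omit indices with $b_t=0$, for which $q_t=0$. We have $q_t\le r_t(\inf_DW_t+o_t)$. The value satisfies

$$v\ge b_{t+1}\inf_DW_t\ge b_t\inf_DW_t-r_t.$$

It follows that

$$q_t\le\frac{v\,r_t}{b_t}+\frac{r_t^2}{b_t}+r_to_t. \tag{16}$$

We bound the three terms in order. If $v>0$, then $r_t/b_t\le\log(b_t/b_{t+1})$ and $b_H\ge v$, so

$$\sum_t\frac{v\,r_t}{b_t}\le v\log\frac1v\le\frac1e.$$

For $v=0$ this sum vanishes. Next,

$$\sum_t(r_t^2/b_t)^{2/3}\le\sum_tr_tb_t^{-1/3}\le\int_0^1x^{-1/3}\,dx=\tfrac32.$$

Finally, Eqs. 4, 6 and 13 give

$$o_t\le e^{\Delta^2}\sum_{j=t+1}^H(1-\eta)^{j-t-1}\sqrt{p_j}.$$

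Young's convolution inequality yields $\sum_to_t^2\le2e^{2\Delta^2}\eta^{-2}$. By Hölder's inequality,

$$\sum_t(r_to_t)^{2/3}\le\Big(\sum_tr_t\Big)^{2/3}\Big(\sum_to_t^2\Big)^{1/3}=O(1).$$

Split $q_t$ into three non-negative parts bounded by the three terms of Eq. 16. The function $\psi$ is subadditive. Apply Eq. 14 to the first parts and $\psi(x)\le Cx^{2/3}$ to the others. This gives $\sum_t\psi(q_t)\le e^{-1}\sqrt{2\log H}+O(1)$, and Eq. 15 completes the upper bound.

**(III) Lower bound.** For $H\ge3$, define $z>0$ by $\Phi(z)=1-1/H$, so that $z=\sqrt{2\log H}-o(1)$. Take $\mathcal J\equiv1$ and $f_h\equiv\delta e_1$, and impose $s_{h,1}\le z$ at stages $1,\dots,H-1$. The value is $\Phi(z-\delta)^{H-1}$. Since $\Phi'(z)\ge z(1-\Phi(z))$, its derivative at $\delta=0$ has absolute value at least $z(1-1/H)^{H-1}\ge z/e$. □

### D.4 Proof of the Bounds on the Number of Tests

*Proof of Theorem 3(a).* We use two standard facts about the posterior mean $\mu_n$ and standard deviation $\sigma_n$, for unit noise and regulariser $1$.

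- If $\|f\|_\kappa\le R$, then with probability at least $1-\delta'$, we have $|f-\mu_n|\le\big(R+\sqrt{2\gamma_n+2\log(1/\delta')}\big)\sigma_n$ everywhere (Abbasi-Yadkori, 2012; see also Anonymous, 2027, Lemma 4).
- For any inputs, $\sum_{i\le n}\sigma_{i-1}^2(z_i)\le2\gamma_n/\log2$ (Srinivas et al., 2010).

Posterior variances decrease with $n$, so the selection rule gives $\sigma_n^2\le4\gamma_n/(n\log2)$ at every feasible input. With probability at least $1-\varepsilon/4$, the error at all feasible inputs of all tested stages is therefore at most

$$\delta_n=C_1\big(R+\sqrt{\log(H'/\varepsilon)}\big)\,n^{\alpha-1/2},\qquad C_1=C_1(d,\gamma).$$

Clipping does not increase this error. Let $\tilde f$ equal $\hat f$ at those inputs and $f$ elsewhere. Then $\|f-\tilde f\|\le\delta_n$.

Values do not depend on the stage maps at infeasible inputs, so $v(\pi;\hat f)=v(\pi;\tilde f)$ if $H'=H$. If $H'<H$, the policies considered are abort-free, and Eq. 4 bounds the difference by $(1-\eta)^{H'}\le\varepsilon/8$.

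Adding the failure probability, the planning error and twice the model error bounds the expected loss by $3\varepsilon/4+2\Lambda\delta_n$. Without dead ends, $\Lambda_0$ replaces $\Lambda$, and $\log H'\le CR^2+\log(8/\varepsilon)$. By Theorems 1 and 2, the stated values of $n$ make the last term at most $\varepsilon/4$. □

*Proof of Theorem 3(b).* Use the construction of Section D.2 with $L=\lfloor c\omega-1\rfloor$, $H=K^{3L}$ and $\delta=(8/K)^L\le32^{-L}$. Let the constraints make the decoding rule compulsory, so that only the sign $u$ is free. Draw $\theta_0,\dots,\theta_{H-1}$ as independent fair signs. Playing $u_h=\theta_h$ shows that

$$v^\star\ge\tfrac12+\tfrac1{32}-10^{-3}.$$

Any test of stage $h$ can be simulated from a fresh $\mathcal N(\delta\theta_h,1)$ variable and independent noise. Give the learner $n$ such variables for each stage, and let $\Sigma_h$ be their sum. Given these data, the signs $\theta_h$ are independent with means $\tanh(\delta\Sigma_h)$.

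Condition on the data and the learner's randomness, and run the returned policy. The trajectory up to $s_h$ is independent of $\theta_h$. The bit $\operatorname{sign}(s_{h+1,1}-a_{h,1})$ therefore has conditional mean $(2\Phi(\delta)-1)\,u_h\tanh(\delta\Sigma_h)$, which is at most $\delta^2\max_j|\Sigma_j|$ in absolute value. Also,

$$\mathbb E\max_j|\Sigma_j|\le n\delta+\sqrt{2n\log(2H)}.$$

Since $(2K)^L\delta=16^L$, claim 2 of Lemma 5 gives

$$\mathbb E\,v(\hat\pi;f^\theta)\le\tfrac12+10^{-3}+\tfrac12\,16^L\Big(n\delta^2+\delta\sqrt{2n\log(2H)}\Big).$$

For $n\le2^L$, the last term is $O(2^{-L/2}\sqrt L)$. Once $R\ge C$, the loss averaged over $\theta$ is thus at least $1/40$, and so is the expected loss for some $\theta$. □
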